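# Symmetry reduction and exact linearization of the wheeled inverted pendulum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how much symmetry must be factored out of the wheeled inverted pendulum (WIP) before dynamic feedback can make its equations exactly linear. All results are local, concern time-invariant feedback, and assume that the centre of mass is above the axle. The first part shows that the full model, and the reduced model that keeps both wheel angles, are nowhere linearizable. The second part shows that, once position and heading are factored out, the model is linearizable along an upright steady motion if and only if its linear approximation there is controllable. This includes straight travel and rest, although the planar WIP is not linearizable. At those motions no linearizing feedback can respect the left–right symmetry. For bodies satisfying an explicit tallness inequality, the quotient by a closed subgroup $H\subset SE(2)\times\mathbb S^1$ is therefore linearizable exactly when $H\supset SE(2)$.

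## 1 Introduction

Nonholonomic control systems are often reduced by a symmetry group before a controller is designed. Reduction discards variables, so the choice of group can change what feedback is able to achieve. In this article we study that dependence for the WIP, a rigid body balanced on two coaxial driven wheels.

In [1], Gajbhiye, Banavar and Delgado derive two reduced models of the WIP. One keeps the tilt and both wheel angles. The other keeps the tilt and two nonholonomic momenta. They close by suggesting that a change of frame may simplify the controlled dynamics further. In [2], Pathak, Franch and Agrawal compute the maximal relative degree of the WIP and obtain a partial feedback linearization, which leaves nonlinear internal dynamics. To our knowledge, it has not been asked which reductions can be linearized completely.

Linearization by dynamic feedback is developed in [3], and the closely related notion of flatness in [4]. The basic obstruction is the ruled manifold criterion of Sluis [5] and Rouchon [6]. Two-input systems that pass this test are studied in [7]. In [8], linearizations are constructed from symmetry quotients, away from singularities. Singularities of flat systems with $n$ states and $n-1$ controls are studied in [9]. For the WIP the singularities are the main difficulty. The momentum model is easily seen to be flat at generic points, but the yaw rate acts on the tilt only through its square. This coupling vanishes in straight travel and at rest.

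The objective of this paper is to decide linearizability for both models of [1] and, for tall bodies, for every closed subgroup of the symmetry group. Throughout, the tilt is less than $\pi/2$. Theorem 1 gives the obstructions, including a case in which the ruled manifold criterion is satisfied. Theorem 2, the main result, linearizes the momentum model along every upright steady motion with controllable linear approximation. The distance travelled may be kept as a state. The proof stops a Newton iteration after finitely many steps and removes the remaining error exactly, using a lemma of Levi [10] from differential algebra. Theorem 3 shows that at a straight motion the feedback must break the mirror symmetry.

## 2 System description

We use the model and parameters of [1]. The configuration consists of the position in the plane, the heading $\theta$, the mean wheel angle $\phi$ and the tilt $\alpha\in(-\pi/2,\pi/2)$. The wheels have radius $r$, and the centre of mass of the body is at distance $b>0$ from the axle. Put $v=r\dot\phi$, $\omega=\dot\theta$ and
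$$\mu=m_bb,\quad M=m_b+2m_W+2I_{Wyy}/r^2,\quad J=m_bb^2+I_{Byy},\quad K=I_{Bxx}+m_bb^2-I_{Bz}.$$
With the yaw inertia $f(\alpha)=f(0)+K\sin^2\alpha>0$, the constrained Lagrangian is
$$l_c=\tfrac12Mv^2+\mu\cos\alpha\,v\dot\alpha+\tfrac12J\dot\alpha^2+\tfrac12f\omega^2-\mu g\cos\alpha .$$
The nonholonomic momenta are $p_1=r(Mv+\mu\cos\alpha\,\dot\alpha)$ and $p_2=f\omega$. The equations of motion are
$$
\begin{aligned}
\dot p_1&=r\mu\sin\alpha\,\omega^2+u_1,\\
\dot p_2&=-\mu\sin\alpha\,v\omega+u_2,\\
J\ddot\alpha+\mu\cos\alpha\,\dot v&=\sin\alpha\,(\mu g+K\cos\alpha\,\omega^2)-u_1 .
\end{aligned}\tag{1}
$$
Here $u_1$ is the sum of the motor torques and $u_2$ is proportional to their difference. The first two equations are the momentum equations of [1]. The third is the Euler–Lagrange equation for $\alpha$, in which we include the reaction of the motors on the body. Define
$$A=rM+\mu\cos\alpha,\qquad B=J+r\mu\cos\alpha,\qquad C=r\mu+K\cos\alpha .$$
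We call the body *tall* if $C(0)\ge0$, that is, if $I_{Bz}\le I_{Bxx}+m_bb(b+r)$.

**Claim 1.** *In the variables*
$$s=r\phi+\int_0^\alpha\frac BA\,d\alpha,\qquad w=v+\frac BA\dot\alpha,\qquad z=\frac{\mu g\sin\alpha}{A},$$
*an invertible static feedback makes $(\ddot z,\dot\omega)$ the inputs, and*
$$\dot s=w,\qquad \dot w=zN,\qquad N:=1+a(z)\dot z^2+c(z)\omega^2 .\tag{2}$$
*The functions $a$ and $c$ are even and analytic, $a>0$, and $c$ vanishes to order at most two at $0$. For a tall body, $c(z)>0$ when $z\ne0$. Otherwise $\{c<0\}$ is an interval symmetric about $0$.*

*Proof:* Adding the first and third equations of (1) gives
$$A\dot v+\frac d{dt}(B\dot\alpha)=\sin\alpha\,(\mu g+C\omega^2).$$
Since $A'=-\mu\sin\alpha$, it follows that
$$\dot w=\frac{\sin\alpha}{A}\Big(\mu g+\frac{\mu B}{A}\dot\alpha^2+C\omega^2\Big).$$
The function $z(\alpha)$ is odd, and $z'=\mu g(rM\cos\alpha+\mu)/A^2>0$. This gives (2) with $a=B/(gAz'^2)$ and $c=C/(\mu g)$. The assertions about $c$ follow from $C=C(0)\cos\alpha+r\mu(1-\cos\alpha)$. Finally, $(u_1,u_2)$ enters $(\ddot\alpha,\dot\omega)$ diagonally, with the nonzero coefficients $-A/\big(r(MJ-\mu^2\cos^2\alpha)\big)$ and $1/f$. $\square$

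The final equations of [1] omit the motor reaction. That convention amounts to putting $r=0$ in $A,B,C$, and all proofs below remain valid for it provided $K\neq0$.

An *upright steady motion* is a solution with $\alpha=0$, $v=v_0$, $\omega=\omega_0$ and $u=0$. Its linear approximation contains the equation $\delta\dot w=N_0\,\delta z$, where
$$N_0=1+c(0)\omega_0^2 .$$
It is controllable exactly when $N_0\ne0$. This always holds if $\omega_0=0$ or if the body is tall.

**Definition 1.** A *linearizing compensator* for a system with state $\mathbf x$ and input $u$ is a smooth, locally defined feedback
$$\dot\zeta=\Gamma_1(\mathbf x,\zeta,\nu),\qquad u=\Gamma_2(\mathbf x,\zeta,\nu),\qquad \nu\in\mathbb R^m,$$
whose closed loop becomes a controllable linear system after a change of the coordinates $(\mathbf x,\zeta)$. The system is *linearizable along a motion* if a piece of that motion is the projection of a trajectory of such a closed loop. It is *nowhere linearizable* if there is no linearizing compensator on any open set, for any $m$.

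We use an equivalent description. Let $y=(y_1,\dots,y_m)$ be free functions of time, and let $D$ be the total derivative on functions of $y,\dot y,\ddot y,\dots$ A *parametrization* is a pair $\mathbf x=X$, $u=U$ of functions of finitely many of these variables, which satisfies the system identically and for which $X$ is a submersion.

Brunovský coordinates of a linear closed loop give a parametrization. Conversely, suppose that $X$ and $U$ depend on $(y,\dots,y^{(n)})$. Complete $X$ to coordinates $(X,\zeta)$ on that space and take $\nu=y^{(n+1)}$. This gives a linearizing compensator; compare [8, Proposition 2.1].

We call the compensator *regular* at a point if $m=2$ and $(X,U,DU,\dots,D^jU)$ is a submersion there for every $j$. It then imposes no differential relation on the two torques. The system is *flat* if some parametrization allows $y$ to be recovered from $\mathbf x$, $u$ and finitely many derivatives of $u$.

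## 3 Linearizable reductions of the WIP mechanism

The group $G_2=SE(2)\times\mathbb S^1$ of [1] acts on position, heading and $\phi$. For a closed subgroup $H$, let $\Sigma_H$ denote the system reduced by $H$. Its state is $(\rho,w,z,\dot z,\omega)$, with $\rho\in H\backslash G_2$, and
$$\dot\rho=\big(w-\ell(z)\dot z\big)V_1(\rho)+\omega V_2(\rho),\qquad \ell=B/(Az').\tag{3}$$
Here $V_1$ and $V_2$ are induced by the left-invariant fields of forward rolling and of turning on the spot. We distinguish two cases.

- **Case I: $H\not\supset SE(2)$.** This includes the unreduced system. It also includes the model of [1] in $(\alpha,\phi_1,\phi_2)$. The difference of the wheel angles determines the heading up to a constant, so that model is locally $\Sigma_{\mathbb R^2}$, where $\mathbb R^2$ is the translation subgroup.
- **Case II: $H\supset SE(2)$.** Locally there are two such systems. One is $\Sigma_{SE(2)}$, which is (2). The other is the momentum model $\Sigma_{G_2}$ of [1], which is (2) with $s$ omitted.

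### 3.1 Case I: obstructions

**Theorem 1.** *The system $\Sigma_H$ is nowhere linearizable, and hence nowhere flat, in each of the following situations:*

*(a) the body is tall and $H\not\supset SE(2)$;*

*(b) the body is arbitrary and $H\subset\mathbb R^2$.*

*Proof:* Suppose that a parametrization is given on an open box. Since $X$ is an open map, we may shrink the box to avoid any closed nowhere dense set of states. In particular we assume $z\,c(z)\ne0$.

(a) This part is the argument of [5, 6]. The field $V_2$ vanishes at a point exactly when the Lie algebra of $H$ contains the infinitesimal rotation about the current position. Rotations about three noncollinear points span $\mathfrak{se}(2)$. The zero set of $V_2$ therefore has empty interior, and we may assume $V_2\ne0$.

Say that a function has *order at most $n$* if it does not depend on $y^{(j)}$ for $j>n$. Let $n$ be the exact order of $(\rho,w,z)$, and let $\partial$ denote the differential with respect to $y^{(n)}$. Shrink the box so that $\partial(\rho,w,z)$ never vanishes.

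If $F$ has order at most $n$, then $DF$ is affine in $y^{(n+1)}$, with linear part $\partial F$. By (3), $\omega$ also has order at most $n+1$ and is affine in $y^{(n+1)}$. Call its linear part $L$. The terms of (2) that are quadratic in $y^{(n+1)}$ give the identity of quadratic forms
$$a\,(\partial z)^2+c\,L^2=0 .\tag{4}$$
At a point where $\partial z=0$, (4) gives $L=0$, and then (2) and (3) give $\partial w=0$ and $\partial\rho=0$. Hence $\partial z$ never vanishes. Now (4) forces $c<0$, which is impossible for a tall body.

(b) The system $\Sigma_H$ projects onto $\Sigma_{\mathbb R^2}$, so we may take $H=\mathbb R^2$. Use $(s,\theta,w,z)$ in place of $(\rho,w,z)$. The argument above gives $c<0$, $\partial z\ne0$ and $L=\partial\theta=\kappa(z)\,\partial z$, where $\kappa=\pm\sqrt{-a/c}$ with a fixed sign. On the interval $I=\{c<0\}$ define
$$\psi=\theta-\int_0^z\kappa\,dz,\qquad \eta=D\psi=\omega-\kappa\dot z,\qquad \chi(z)=\int_0^z2zc\kappa\,dz .$$
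The function $\chi$ is even and analytic on $I$, and (2) becomes
$$Dw-\eta\,D\chi=z(1+c\eta^2).\tag{5}$$
We may assume $\eta(1+c\eta^2)\neq0$.

We have $\partial\psi=0$, and $\partial s=0$ because $Ds=w$. As $s$ is not constant, $n\ge1$, and both $w$ and $\eta$ are affine in $y^{(n)}$. The terms of (5) in $y^{(n+1)}$ give $\partial w=\eta\,\partial\chi\ne0$. Taking the exterior derivative in $y^{(n)}$ gives $\partial\eta\wedge\partial\chi=0$, so $\partial\eta$ is proportional to $\partial w$. After shrinking the box, one of two alternatives holds. In both, $w_0,\chi_0,\Lambda$ denote functions of order at most $n-1$.

- If $\partial\eta\equiv0$, then $w=\eta\chi+w_0$. The left side of (5) equals $Dw_0+\chi D\eta$.
- If $\partial\eta\neq0$, then $w=\Lambda\eta+w_0$ with $\Lambda\ne0$, and $\chi=\chi_0+\Lambda\log|\eta|$. The left side of (5) equals $Dw_0+\eta\,(D\Lambda-D\chi_0-\log|\eta|\,D\Lambda)$.

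Fix $y,\dots,y^{(n-1)}$, and move $y^{(n)}$ along a segment on which $w$, and hence $z$, varies. The total derivatives in the two expressions are affine functions of $w$ on this segment. In both alternatives, $w$, $\eta$ and $\log|\eta|$ are entire functions of $\chi$ there. Thus (5) reads
$$P(\chi(z))=z\big(1+c(z)\,\eta(\chi(z))^2\big)$$
with $P$ entire. By analyticity this identity holds on all of $I$. Its left side is even and its right side is odd, so both vanish. This contradicts $z(1+c\eta^2)\ne0$. $\square$

**Remark 1.** The argument for (a), applied to $(w,z)$ with $\omega\equiv0$, recovers the known fact that the planar WIP is nowhere linearizable.

**Remark 2.** Part (a) fails for every body that is not tall. For $H=\mathbb R^2\times\mathbb S^1$, put $y_1=w-\eta\chi$ and $y_2=\psi$. By (5), $\dot y_1=z(1+c\dot y_2^2)-\ddot y_2\chi(z)$. Near rest this equation determines $z$, and then $w$ and $\theta$. So $(y_1,y_2)$ is a flat output.

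### 3.2 Case II: construction of the feedback

#### 3.2.1 Turning motions

**Claim 2.** *Where $\omega\,c(z)N\ne0$, the pair $(s,N)$ is a flat output of $\Sigma_{SE(2)}$, and $(w,N)$ is a flat output of $\Sigma_{G_2}$.*

*Proof:* By (2), $z=\ddot s/N$ and $\omega=\pm\sqrt{(N-1-a\dot z^2)/c}$, with a locally constant sign. $\square$

A compensator with the single state $\dot N$ therefore gives $s^{(4)}=\nu_1$ and $\ddot N=\nu_2$. It uses the yaw rate to prescribe the effective gravity $N$. The square root is singular at $\omega=0$, so straight motions need a different construction.

#### 3.2.2 Exact solutions from approximate ones

Fix $\omega_0$ with $N_0\ne0$, and write $q=\ddot y_1$. Let $\mathcal R$ be the ring of germs at $0$ of real analytic functions of finitely many of the variables $q^{(j)},y_2^{(j)},\dots,y_m^{(j)}$, $j\ge0$. Let $\mathfrak m$ be its maximal ideal. Then $D\mathcal R\subset\mathfrak m$ and $D\mathfrak m^2\subset\mathfrak m^2$. For $E\in\mathcal R$, let $[E]$ be the ideal generated by $E,DE,D^2E,\dots$ The *weight* of a product $D^{n_1}E\cdots D^{n_d}E$ is $n_1+\dots+n_d$.

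We look for solutions of (2) of the form $s=y_1+\sigma$, $z=Z$, $\omega^2=k$. Call a triple $(\sigma,Z,k)\in\mathcal R^3$ *admissible* if
$$\sigma\in\mathfrak m^2,\qquad D^2\sigma\in q\mathfrak m,\qquad Z\in q/N_0+q\mathfrak m,\qquad k\in\omega_0^2+\mathfrak m .$$
Its *residual* is
$$E=q+D^2\sigma-F(Z,DZ,k),\qquad F(z,\dot z,k)=z\big(1+a(z)\dot z^2+c(z)k\big).$$
Admissibility gives $E\in q\mathfrak m$, and hence $[E]\subset\mathfrak m^2$. The triple is *exact* if it is admissible and $E=0$.

**Lemma 1.** *Let $(\sigma,Z,k)$ be admissible with residual $E$, and let $h\in\mathcal R$ satisfy $E\in[qh]$. Then there is an exact triple $(\tilde\sigma,\tilde Z,\tilde k)$ with*
$$\tilde\sigma-\sigma\in[E],\qquad \tilde Z-Z\in[E],\qquad \tilde k-k\in h^3[E].$$

The choice $h=1$ is always allowed. The point of a general $h$ is that the change in $k$ is divisible by $h^3$, although $E$ may involve derivatives of $h$.

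*Proof:* *Step 1: a Newton step.* We invert the linearized equation by a differential operator, a device familiar from Gromov [11, §2.3.8]. Evaluate the partial derivatives of $F$ at $(Z,DZ,k)$, and set
$$\gamma=F_z-DF_{\dot z},\qquad \beta=\frac{F_{\dot z}}{\gamma},\qquad \lambda=\frac{\beta}{1-D\beta},\qquad \delta=\frac{E-D(\lambda E)}{\gamma}.$$
The denominators are units, because $\gamma(0)=N_0$ and $D\beta\in\mathfrak m$. Since $F_{\dot z}=2Za(Z)DZ$, the elements $\beta,\lambda,\delta$ lie in $q\mathfrak m$. Hence $(\sigma-\beta\lambda E,\,Z+\delta,\,k)$ is admissible.

From $\beta+\lambda D\beta=\lambda$ we obtain $\beta\gamma\delta=\lambda E-D(\beta\lambda E)$. Therefore
$$F_z\delta+F_{\dot z}D\delta=\gamma\delta+D(\beta\gamma\delta)=E-D^2(\beta\lambda E).$$
The new residual is thus minus the second-order Taylor remainder of $F$. It lies in $(\delta,D\delta)^2\subset(E,DE,D^2E)^2$.

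*Step 2: iteration.* Repeat Step 1 to obtain triples $(\sigma_j,Z_j,k)$ with residuals $E_j$, where $E_0=E$. All corrections lie in $[E]$.

Suppose that $E_j$ is an $\mathcal R$-combination of products of $d$ derivatives of $E$, each of weight at most $W$. Then $E_{j+1}$ is such a combination with $2d$ factors and weight at most $2(W+2)$. By induction, $E_j$ is a combination of products with $2^j$ factors and weight at most $4(2^j-1)$.

*Step 3: termination.* Put $Y=qh$, and write $E$ as a combination of $Y,DY,\dots,D^lY$. In each product from Step 2, keep one factor and expand the other $d=2^j-1$ in terms of $Y$. This expresses $E_j$, with coefficients in $[E]$, through products of $d$ derivatives of $Y$ of weight at most $(4+l)d$.

Choose $j$ so that $d\ge3(6+l)$. Then $(4+l)d\le d^2/3-2d$, and Lemma 2 of the Appendix puts each of these products in $[Y^4]$. So there is a finite sum
$$E_j=\sum_iG_i\,D^i(Y^4),\qquad G_i\in[E].$$
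The identity $G\,D^2T=D^2(GT)-2\,DG\,DT-(D^2G)\,T$ lowers every index $i\geq2$ and keeps the coefficients in $[E]$. Both $Y^4$ and $D(Y^4)$ are divisible by $Y^3$, so we arrive at
$$E_j=D^2\tau+q^3h^3G,\qquad \tau,G\in[E].$$
In particular $D^2\tau\in q\mathfrak m$. The triple $(\sigma_j-\tau,Z_j,k)$ is therefore admissible, with residual $q^3h^3G$. By Claim 1, $Z_jc(Z_j)$ divides $q^3$ in $\mathcal R$. Replacing $k$ by
$$\tilde k=k+h^3G\,\frac{q^3}{Z_jc(Z_j)}$$
makes the residual zero. $\square$

#### 3.2.3 Linearization along steady motions

**Theorem 2.** *Let $H\supset SE(2)$ and let the body be arbitrary. Then $\Sigma_H$ is linearizable along an upright steady motion if and only if $N_0\neq0$. In that case the following hold.*

*(a) There is an analytic linearizing compensator with three inputs that reproduces every smooth motion for which $\alpha$, $\omega-\omega_0$ and a fixed finite number of their derivatives are sufficiently small.*

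*(b) There is an analytic linearizing compensator with two inputs that is regular along the steady motion.*

*In particular, (a) and (b) hold at rest and in straight travel at any constant speed.*

*Proof:* Suppose that $N_0=0$ and that a closed-loop trajectory projects to the steady motion. Every first-order variation of that trajectory satisfies $\delta\dot w=0$. By controllability, the zero variation can be steered to any variation of the closed-loop state. Since $X$ is a submersion, some of these have $\delta w\neq0$, a contradiction.

Now let $N_0\ne0$. We treat $\Sigma_{SE(2)}$. For $\Sigma_{G_2}$, omit $s$ and use $\dot y_1$ as the first free function. Take $m=3$ and put
$$Z_*=\frac q{N_0+y_3},\qquad \Omega_*=\omega_0+y_2 .$$
Let $e$ be the residual of the admissible triple $(0,Z_*,\Omega_*^2)$. We shall construct an exact triple $(\sigma,Z,\Omega^2)$, with $\Omega\in\mathcal R$, such that
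$$(\sigma,Z,\Omega)\equiv(0,Z_*,\Omega_*)\pmod{[e]}.\tag{6}$$
We use repeatedly that an analytic function takes congruent values at arguments that are congruent modulo a proper ideal.

Lemma 1 with $h=1$ gives an exact triple $(\sigma_0,Z_0,k_0)\equiv(0,Z_*,\Omega_*^2)$ modulo $[e]$. If $\omega_0\ne0$, then $\Omega=\Omega_*\sqrt{k_0/\Omega_*^2}$ gives (6).

Let $\omega_0=0$. Then $k_0=y_2^2+\epsilon$ with $\epsilon\in[e]$, and this need not be a square. Adjoin a further free function $\xi$. The triple $(\sigma_0,Z_0,k_0+\xi)$ has residual $-Z_0c(Z_0)\xi\in[q\xi]$. Lemma 1 with $h=\xi$ gives an exact triple
$$\big(\sigma_0+\hat\sigma(\xi),\ Z_0+\hat Z(\xi),\ k_0+\xi\,Q(\xi)\big),\qquad \hat\sigma(\xi),\hat Z(\xi)\in[q\xi],\quad Q(\xi)\in1+\mathfrak m .\tag{7}$$
We may substitute any element of $\mathfrak m$ for $\xi$, and its total derivatives for those of $\xi$. This operation commutes with $D$ and preserves exactness.

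For $\xi=y_2$, the last entry of (7) equals $Q_1h$, where
$$Q_1=y_2+Q(y_2)\in1+\mathfrak m,\qquad h=y_2+\epsilon/Q_1 .$$
Consider the admissible triple
$$\big(\sigma_0+\hat\sigma(y_2)-\hat\sigma(h),\ \ Z_0+\hat Z(y_2)-\hat Z(h),\ \ h^2\big),\tag{8}$$
and let $E$ be its residual.

- Modulo $[e]$ we have $h\equiv y_2$, so (8) is congruent to the exact triple $(\sigma_0,Z_0,k_0)$. Hence $E\in[e]$.
- Modulo $[qh]$ we have $\hat\sigma(h)\equiv\hat Z(h)\equiv0$. So the first two entries of (8) are congruent to those of (7) at $\xi=y_2$. The last entries, $h^2$ and $Q_1h$, are multiples of $h$, and they enter the residual multiplied by a multiple of $q$. Hence $E\in[qh]$.

Lemma 1 now turns (8) into an exact triple. The first two entries change by elements of $[e]$, and the last becomes $h^2(1+hG)$ with $G\in[e]$. This is the square of the analytic germ $\Omega=h\sqrt{1+hG}$, and (6) follows.

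In both cases the formulas
$$s=y_1+\sigma,\qquad w=\dot y_1+D\sigma,\qquad z=Z,\qquad\omega=\Omega\tag{9}$$
solve (2) identically. Because $[e]\subset\mathfrak m^2$, they agree to first order with $y_1$, $\dot y_1$, $\ddot y_1/N_0$ and $\omega_0+y_2$. So $s$, $w$ and all derivatives of $z$ and $\omega$ have independent differentials along the curve $y=(s_0+v_0t,0,0)$. This curve is mapped to the steady motion. The independence persists when $y_3$ is set identically to zero, which proves (b).

For (a), take a motion as in the statement and put $y=(s,\ \omega-\omega_0,\ N-N_0)$. Along this curve $Z_*=z$, $\Omega_*=\omega$ and $e\equiv0$. By (6), the formulas (9) return the given motion. $\square$

### 3.3 The mirror symmetry

Reflection in a vertical plane acts on the systems of Case II by $(\omega,u_2)\mapsto(-\omega,-u_2)$. Let $P_0$ be a point of the $(\mathbf x,\zeta,\nu)$-space of a compensator. We call the compensator *mirror symmetric at $P_0$* if the reflection of the state lifts to a smooth local involution $\iota$ of that space, which fixes $P_0$ and maps closed-loop trajectories to closed-loop trajectories.

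**Theorem 3.** *For $H\supset SE(2)$, no linearizing compensator of $\Sigma_H$ is mirror symmetric at a point lying over a straight steady motion.*

*Proof:* We use the criterion of Jakubczyk and Respondek [12]; see also [13, Theorem 5.2.3]. For a control-affine system with drift $V$ and input distribution $\Delta_0$, put $\Delta_{i+1}=\Delta_i+[V,\Delta_i]$. The system is locally linearizable by static feedback if and only if the $\Delta_i$ have constant rank, are involutive, and eventually fill the tangent bundle.

Suppose that $\iota$ exists, and regard $\dot\nu$ as the input. The closed loop is then control-affine and satisfies the criterion. The involution preserves the set $V+\Delta_0$ of admissible velocities. After replacing $V$ by $\frac12(V+\iota_*V)$, it preserves $V$ and every $\Delta_i$.

Near $P_0$ the fixed set of $\iota$ is a submanifold $S$, to which $V$ is tangent. The intersection $\Delta_i^+=\Delta_i\cap TS$ is the $+1$ eigenbundle of $d\iota$ on $\Delta_i|_S$. It therefore has constant rank, and it is involutive. Split the sections of $\Delta_i$ into even and odd parts. Bracketing with $V$ preserves parity, so $\Delta_{i+1}^+=\Delta_i^++[V,\Delta_i^+]$. Hence the system $(V,\Delta_0^+)$ on $S$ also satisfies the criterion.

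On $S$ we have $\omega=0$. The functions $w,z,\dot z$ are invariant, so their differentials vanish on the $-1$ eigenspace and remain independent on $S$. We have obtained a parametrization of the planar WIP, contrary to Remark 1. $\square$

To summarize, the two reduced models of [1] behave in opposite ways. The model in the wheel angles is nowhere linearizable. The momentum model is linearizable along every upright steady motion with controllable linear approximation. For a tall body, $\Sigma_H$ is linearizable along every upright steady motion if $H\supset SE(2)$, and nowhere otherwise.

## 4 Future work

The compensators of Theorem 2 come from a finite procedure, but their dimension is large and we have not tried to minimize it. We have not shown that the two-input compensator reproduces every nearby motion, which is part of the stricter definition of regularity in [8]. Our proof of that property uses a third input. We also leave open whether the Case II models of a tall body are flat at rest, and the classification of the remaining subgroups for bodies that are not tall.

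## 5 Appendix

The following is a weak form of Levi's lemma [10]. We include the standard rewriting proof.

**Lemma 2.** *Let $Y\in\mathcal R$ and $d\geq1$. A product of $d$ derivatives of $Y$ of weight at most $d^2/3-2d$ belongs to $[Y^4]$.*

*Proof:* We may treat $Y$ as a differential indeterminate. The expansion of $D^n(Y^4)$ contains every product of four derivatives of weight $n$, with a positive coefficient. Exactly one of these products has orders that differ pairwise by at most one. It has a strictly smaller sum of squared orders than the others.

Consider a monomial with orders $n_1\le\dots\le n_d$. If $n_{i+3}\le n_i+1$ for some $i$, it contains such a product. It is then congruent modulo $[Y^4]$ to a combination of monomials with the same degree and weight and a larger sum of squared orders. There are finitely many monomials of given degree and weight, so this rewriting terminates.

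Any monomial that remains has $n_{i+3}\ge n_i+2$ for all $i$. Hence $n_i\ge2\lfloor(i-1)/3\rfloor\ge2(i-3)/3$, and its weight is at least $d(d+1)/3-2d>d^2/3-2d$. Under the hypothesis no monomial remains. $\square$
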